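# Verifying the KL divergence of max-of-n

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler divergence from a distribution to the maximum of $n$ i.i.d. samples falls short of $\log n-\frac{n-1}{n}$ by an error $\varepsilon\ge0$. Hilton proposed checking that $\varepsilon$ is small by looking for repeated samples. For $n\ge3$, we determine what this check can establish, and how much better any other procedure can do. We find the exact maximum of $\varepsilon$ given the probability of a repetition. For $0<\delta\le\frac1{10}$, we show that distinguishing $\varepsilon\le\delta$ from $\varepsilon\ge2\delta$ takes $\Theta\big(n(\delta^{-1/3}+\log\log n)\big)$ samples in the worst case, whether or not each sample comes with its probability. In particular, no fixed number of runs of best-of-n suffices for all $n$. In both settings we also find the minimax error for estimating the KL divergence, up to absolute constants, for every sample size and every prior bound on $\varepsilon$.

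## 1 Introduction

Best-of-n sampling draws $n$ outcomes from a distribution $P$ and keeps the one that a reward model scores highest. Its KL divergence from $P$ is usually reported as
$$\kappa=\log n-\frac{n-1}{n},$$
following Stiennon et al. [2020]. When distinct outcomes have distinct scores, we may identify each outcome with its score. Then $P$ is a distribution over $\mathbb R$, and the selected sample is the maximum. The formula is exact for continuous $P$, and in general it is too large by some $\varepsilon\ge0$ [Hilton, 2023, Beirami et al., 2025]; see also Gui et al. [2024] and Mroueh [2024].

How can someone with only samples from $P$ tell whether $\varepsilon$ is small? Hilton [2023] suggests checking that $n$ samples rarely contain a repetition. Assuming a conjectured bound on $\varepsilon$, he shows that $\varepsilon\ge1$ forces the probability of a repetition above about $0.78$. Beirami et al. [2025, Section 3.1] prove the related bound $\varepsilon\le2n(n-1)\sum_xP(\{x\})^2$. They also propose an estimator of the KL divergence that uses the probability of the selected sample, and assess its accuracy numerically. We know of no earlier lower bound on the number of samples required.

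We find the limits of the repetition check and of every other procedure based on i.i.d. samples. Throughout, $n\ge3$ and $P$ is an arbitrary distribution over $\mathbb R$.

- In Section 2, we show that $\varepsilon$ is within constant factors of $\mathbb E\log^+(M/2)$, where $M$ is the number of the $n$ samples that attain the maximum. Only ties of three or more samples for first place enter this expression.
- In Section 3, we find the largest possible $\varepsilon$ given the probability of a repetition among any fixed number $N\ge2$ of samples. The case $N=2$ is the sharp form of the bound of Beirami et al. The case $N=n$ replaces the conditional $0.78$ by an unconditional $0.994$, which cannot be raised to $0.995$.
- In Section 4, we prove matching upper and lower bounds for arbitrary procedures. For $0<\delta\le\frac1{10}$, the worst-case number of samples needed to distinguish $\varepsilon\le\delta$ from $\varepsilon\ge2\delta$ has order
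$$n\left(\delta^{-1/3}+\log\log n\right),$$
even if the probability of each sample is revealed. We also determine the minimax error of estimation, with and without these probabilities.

For example, suppose that $n=10^3$ and that $10^4$ samples contain no repetition. Section 3 then gives a 95% upper confidence bound on $\varepsilon$ of less than $0.004$. Using the inequality of Beirami et al. in the same calculation gives about $0.45$.

## 2 The error as a sum over atoms

We write $\lesssim$ and $\asymp$ for inequality and equality up to positive absolute constants. These never depend on $n$.

**Definition.** Let $P_{(n)}$ be the law of the maximum of $n$ independent samples from $P$. The *error* of $P$ is $\varepsilon=\varepsilon(P)=\kappa-D_{\mathrm{KL}}(P_{(n)}\parallel P)$.

As in Beirami et al. [2025], we generate samples by applying the quantile function of $P$ to uniform variables. The maximum of $n$ uniform variables has density $q(u)=nu^{n-1}$, and $\int_0^1q\log q=\kappa$. An atom $x$ of mass $p_x$ corresponds to the interval $(b_x-p_x,b_x]$, where $b_x=P((-\infty,x])$. The density of $P_{(n)}$ with respect to $P$ is obtained by averaging $q$ over each such interval and leaving it unchanged elsewhere. Hence
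$$\varepsilon=\sum_xw_x,\qquad w_x=w(b_x-p_x,b_x),\qquad w(a,b)=\int_a^bq\log\frac{q}{\bar q}\ \ge0,\tag{1}$$
where $\bar q$ is the mean of $q$ on $(a,b]$.

An atom of mass $p$ at the top of the distribution contributes
$$W(p)=w(1-p,1)=(1-a^n)\left(\log\frac{np}{1-a^n}-\frac{n-1}{n}\right)-(n-1)a^n\log a,\qquad a=1-p.\tag{2}$$
This expression appears as a lower bound on $\varepsilon$ in Beirami et al. [2025, Section 3.2]. Since $w$ is homogeneous of degree $n$,
$$w_x=b_x^n\,W(p_x/b_x),\qquad\sum_{x:\,b_x\le\beta}w_x\le\kappa\beta^n\quad(0<\beta\le1).\tag{3}$$
For the inequality, stretch the intervals in $(0,\beta]$ by $1/\beta$. They become the intervals of another distribution, whose error is at most $\kappa$.

Differentiating $w$ in its lower endpoint gives
$$w(b-p,b)=\int_0^pG(b-u,u)\,\mathrm du,\qquad G(a,p)=\bar q-q(a)-q(a)\log\frac{\bar q}{q(a)},\tag{4}$$
where now $\bar q$ is the mean of $q$ on $(a,a+p]$. For $a>0$ we have $G(a,p)=na^{n-1}H(p/a)$, where
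$$H=\rho-1-\log\rho,\qquad\rho(v)=\int_0^1(1+sv)^{n-1}\,\mathrm ds.$$
In particular $W'(p)=G(1-p,p)$, and $W$ increases strictly from $W(0)=0$ to $W(1)=\kappa$.

**Lemma 1.** *For $0<p\le1$ and $t=np$,*
$$W'(p)\asymp\frac{nt^2}{(1+t)^3},\qquad W(p)\asymp\frac{t^3\log(2+t)}{(1+t)^3},\qquad\left|\frac{pW'(p)}{W(p)}-3\right|\lesssim\frac{t}{1+t}.$$

*Proof.* Let $B\sim\mathrm{Bin}(n,p)$. For $j=1,2,3$,
$$\mathbb P(B\ge j)\asymp\min(1,t)^j.\tag{5}$$
The upper bound is a union bound. For the lower bound, use $\mathbb P(B=j)$ when $t\le1$, and monotonicity in $p$ otherwise.

On $(1-p,1]$ we have $\bar q=\mathbb P(B\ge1)/p$ and $y:=q(1-p)/\bar q=\mathbb P(B=1\mid B\ge1)$. The quantity $1-y+y\log y$ lies between $\frac12(1-y)^2$ and $(1-y)^2$. Therefore
$$W'(p)=\bar q\,(1-y+y\log y)\asymp\frac{\mathbb P(B\ge2)^2}{p\,\mathbb P(B\ge1)}.$$
This gives the first estimate, and integration gives the second. Together they give the third for $t\ge1$.

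For $t\le1$, the binomial theorem gives $\rho\big(\frac p{1-p}\big)-1=\frac{(n-1)p}{2}(1+O(t))$, and so
$$W'(p)=\tfrac18n(n-1)^2p^2\,(1+O(t)).\tag{6}$$
Thus $pW'(p)-3W(p)=O(t^4)$, while $W(p)\asymp t^3$. □

Since $n\ge3$, Lemma 1 and (3) imply
$$w_x\lesssim(np_x)^3.\tag{7}$$
They also identify the repetitions that matter. Write $\log^+=\max(\log,0)$.

**Proposition 1.** *Let $M$ be the number of samples attaining the maximum among $n$ i.i.d. samples from $P$. Then $\varepsilon\asymp\mathbb E\log^+(M/2)$.*

*Proof.* For $j\ge1$, the probability that the maximum is the atom $x$ and $M=j$ equals $b_x^n\,\mathbb P(\mathrm{Bin}(n,p_x/b_x)=j)$. By (3), it suffices to show that $\mathbb E\log^+(B/2)\asymp W(p)$ for $B\sim\mathrm{Bin}(n,p)$.

If $t=np\le6$, the expectation lies between $\log\frac32\cdot\mathbb P(B\ge3)$ and $\mathbb E\binom B3$, so it has order $t^3$. If $t>6$, it is at most $\log(1+t)$ by Jensen's inequality. It is at least $\frac13\log\frac t4$, because $\mathbb P(B\ge t/2)\ge\frac13$ by Chebyshev's inequality. Now apply Lemma 1. □

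## 3 Checking for repetitions

Let $P_p$ consist of mass $1-p$ spread uniformly on $(0,1)$ and an atom of mass $p$ above this interval. Its error is $W(p)$. The probability that $N$ samples from it are distinct is
$$s_N(p)=(1-p)^{N-1}\big(1+(N-1)p\big),$$
which for $N\ge2$ decreases strictly from $1$ to $0$. These distributions are the worst case for the repetition check.

**Theorem 1.** *Let $n\ge3$ and $N\ge2$. Let $r$ be the probability that $N$ i.i.d. samples from $P$ contain a repetition, and let $z=(\sum_xp_x^2)^{1/2}$. Then*
$$\varepsilon\le W(z)\le W\big(s_N^{-1}(1-r)\big).$$
*For every $r\in[0,1]$, some $P_p$ attains equality in both places.*

Equality is approached by finitely supported distributions, by splitting the uniform part of $P_p$ into many equal atoms. The restriction on $n$ is necessary. When $n=2$, a small atom at the bottom of an otherwise continuous distribution gives error $\kappa p^2$, whereas $W(p)\sim p^3/12$.

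The proof uses two monotonicity properties of the integrand in (4).

**Lemma 2.** *For $a,p>0$, the ratio $G(a,p)/p$ is nondecreasing in $p$, and $\partial G/\partial a>0$.*

*Proof.* The function $\rho\ge1$ is convex, and $y-1-\log y$ is convex and increasing for $y\ge1$. So $H$ is convex with $H(0)=0$, which proves the first claim.

The second claim says that $vH'(v)<(n-1)H(v)$. By integration, it suffices to show that $H'(v)/v^{n-2}$ is strictly decreasing. We have $H'=\rho'(\rho-1)/\rho$. For $n=3$,
$$\frac{H'(v)}{v}=1-\frac{v^2}{9+9v+3v^2},$$
which is strictly decreasing.

For $n\ge4$, write $\mathcal E[g]=vg'(v)/g(v)$. The function $\rho'$ is a positive mixture of the functions $(1+sv)^{n-2}$ with $0\le s\le1$, and so is $(\rho-1)/v$. Hence
$$\mathcal E[\rho']\le\frac{(n-2)v}{1+v},\qquad\mathcal E[\rho-1]\le\frac{1+(n-1)v}{1+v}.$$
Using $\rho\ge1+\frac{(n-1)v}{2}$, we obtain
$$\mathcal E[H']=\mathcal E[\rho']+\frac{\mathcal E[\rho-1]}{\rho}<\frac{(n-2)v+2}{1+v}\le n-2.\qquad\square$$

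*Proof of Theorem 1.* Take any finite set of atoms, with masses $p_1,\dots,p_k$ listed from the highest score downwards. Put $z_j=(p_1^2+\dots+p_j^2)^{1/2}$ and $z_0=0$. The upper endpoint $b$ of the $j$th interval is at most $1-p_1-\dots-p_{j-1}\le1-z_{j-1}$.

For $0<u<p_j$, let $\zeta=\zeta(u)=(z_{j-1}^2+u^2)^{1/2}$. Then $u\le\zeta\le z_{j-1}+u$, so $0<b-u\le1-\zeta$. By Lemma 2,
$$G(b-u,u)\le G(1-\zeta,u)\le\frac u\zeta\,G(1-\zeta,\zeta)=\frac{\mathrm d}{\mathrm du}W(\zeta(u)).$$
By (4), the $j$th atom contributes at most $W(z_j)-W(z_{j-1})$. Summing, and letting the finite set exhaust the atoms, gives $\varepsilon\le W(z)$.

It remains to show that $1-r\le s_N(z)$. A birthday bound of this form is due to Wiener [2005]; we include a short proof. The probability that none of our $k$ atoms is sampled twice is $N!$ times the coefficient of $u^N$ in
$$e^{(1-p_1-\dots-p_k)u}\prod_{j=1}^k(1+p_ju).$$
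Replace two factors $(1+xu)(1+yu)$ by $(1+hu)e^{(x+y-h)u}$, where $h=\sqrt{x^2+y^2}$. These two series agree through degree two, and the second has nonnegative coefficients, so no coefficient of the product decreases. Repeating this until one atom remains gives $1-r\le s_N(z_k)$. Now let $z_k\to z$.

For equality, take $p=s_N^{-1}(1-r)$. □

For $N=n$ fixed and $r\to0$, equation (6) shows that the worst-case error is asymptotic to
$$\frac{\sqrt2}{12}\sqrt{\frac{n-1}{n}}\;r^{3/2}.$$

To obtain the constant $0.994$, put $y=7.3$ and $p=1-e^{-y/(n-1)}$. Then $s_n(p)\le(1+y)e^{-y}<0.006$. The inequality $1-e^{-x}\le x/(1+x/2)$ gives $p\le y/(n+2)$, and hence $\log(np)+\frac1n\le\log y$. By (2),
$$W(p)\le\log y-1+(1+y)e^{-y}<1.$$
Thus $\varepsilon\ge1$ implies that $n$ samples contain a repetition with probability greater than $0.994$. On the other hand, as $n\to\infty$, the error of $P_{7.4/n}$ tends to about $1.006$, and its repetition probability tends to $1-8.4e^{-7.4}<0.995$.

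The repetition check is exactly optimal among tests that see only the scores and never reject a continuous distribution.

**Corollary 1.** *Let $n\ge3$, $N\ge2$ and $0<\delta\le\kappa$. Consider tests that see $N$ i.i.d. samples and accept with probability one whenever $P$ has no atoms. The least possible value of $\sup_{P:\,\varepsilon(P)\ge\delta}\mathbb P(\text{accept})$ is $s_N(W^{-1}(\delta))$. It is attained by accepting exactly when the samples are distinct.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $P_p$ with $W(p)=\delta$, and place its atom uniformly at random in $(1,2)$. With probability $s_N(p)$ the atom is sampled at most once. Given this event, the samples have a joint density on $(0,2)^N$. The test accepts at almost every point of this cube, since it always accepts the uniform distribution on $(0,2)$. □

## 4 The optimal number of samples

The repetition check can reject distributions for which the formula is very accurate. An atom of mass $\frac12$ at the bottom makes repetitions almost certain for large $n$, yet contributes only $\kappa2^{-n}$ to the error. We therefore turn to arbitrary procedures, which may be randomized.

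**Definition.** In the *score model*, a procedure sees $N$ i.i.d. samples $X_1,\dots,X_N$ from $P$. In the *probability model*, it also sees each $P(\{X_i\})$, as it could with a language model. For $0<\delta\le\kappa$, the *minimax error* in either model is
$$R=\inf_{\hat D}\ \sup_{P:\,\varepsilon(P)\le\delta}\mathbb E\left|\hat D-D_{\mathrm{KL}}(P_{(n)}\parallel P)\right|.$$

Write $m=N/n$ for the sample size measured in runs of best-of-n, and put
$$L(\delta)=n\left(\Big(\frac{e\kappa}{\delta}\Big)^{1/n}-1\right).$$
We always have $L(\delta)\ge\log(e\kappa/\delta)\ge1$. For $\delta\ge e^{-n}$ we have $L(\delta)\asymp\log(e\kappa/\delta)$.

**Theorem 2.** *For all $n\ge3$, $N\ge1$ and $0<\delta\le\kappa$, the minimax errors in the two models satisfy*
$$R_{\mathrm{score}}\asymp\delta\min\left\{1,\ \Big(\frac{\delta^{-1/3}}{m}\Big)^{1/2}+\Big(\frac{L(\delta)}{m}\Big)^{1/2}\right\},$$
$$R_{\mathrm{prob}}\asymp\delta\min\left\{1,\ \Big(\frac{\delta^{-1/3}}{m}\Big)^{3/2}+\Big(\frac{L(\delta)}{m}\Big)^{1/2}\right\}.$$

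Taking $\delta=\kappa$ removes the restriction on $P$. The minimax error is then of order $\min\{1,\sqrt{n/N}\}\log n$ in both models. For small $\delta$, the probabilities can improve the error, but they do not change the order of the sample size at which estimation becomes possible.

**Theorem 3.** *Let $n\ge3$ and $0<\delta\le\frac1{10}$. In either model, the least $N$ for which some test distinguishes $\varepsilon\le\delta$ from $\varepsilon\ge2\delta$, with success probability at least $\frac23$ for every such $P$, satisfies*
$$N\asymp n\left(\delta^{-1/3}+\log\log n\right).$$

Both theorems remain true if $P$ is required to have finite support.

The two terms in Theorem 3 come from different examples. The first comes from an atom at the top with mass of order $\delta^{1/3}/n$, which is hard to see at all. The second comes from a large atom, which is easy to see but hard to locate. If the mass above it is $s/n$, with $s$ small compared with $\sqrt n$, its contribution has order $e^{-s}\log n$. The borderline case for fixed $\delta$ is therefore $s\approx\log\log n$. To estimate the contribution within a factor of two, we must learn $s$ to within a constant, whereas $m$ runs determine it only to within about $\sqrt{s/m}$.

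The matching estimator in the score model counts triple repetitions, as Proposition 1 suggests, and weights each by the estimated rank and size of the repeated value. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## A Proof of the lower bounds

Estimating the KL divergence is equivalent to estimating $\varepsilon$. We use Le Cam's two-point method [Tsybakov, 2009, Chapter 2]. By Pinsker's inequality, the total variation distance between $N$ samples from $P$ and from $P'$ is at most $\sqrt{N\chi^2(P'\parallel P)/2}$. This has two consequences.

- If $\chi^2(P'\parallel P)\le\frac1{2N}$, every estimator has expected error at least $\frac14|\varepsilon(P)-\varepsilon(P')|$ on one of the two distributions.
- Distinguishing the two with success probability $\frac23$ requires $N\gtrsim1/\chi^2(P'\parallel P)$.

*Proof of the lower bounds in Theorem 2.* It suffices to obtain each term separately, truncated at $1$.

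**A large atom of uncertain rank (both models).** Fix $0<b_0<1$ and $p=b_0/2$. For $\frac23b_0\le b\le b_0$, let $Q_b$ have mass $b-p$ uniform on $(0,1)$, an atom of mass $p$ at $2$, and mass $1-b$ uniform on $(3,4)$. The revealed probability is the same function of the sample for every $b$, so it adds no information.

By (3), $\varepsilon(Q_b)=b^nW(\theta)$, where $\theta=p/b\in[\frac12,\frac34]$. Hence
$$\frac{\mathrm d\log\varepsilon(Q_b)}{\mathrm d\log b}=n-\frac{\theta W'(\theta)}{W(\theta)}.\tag{8}$$
By Lemma 1, the right side is $n-O(1)$. For each $n$ it is continuous in $\theta$, and it is strictly positive by (4) and Lemma 2. By compactness for the finitely many small $n$, it is therefore at least $c_0n$ for an absolute constant $c_0>0$.

For $b=b_0(1-\eta/n)$ in the allowed range,
$$\chi^2(Q_b\parallel Q_{b_0})=\Big(\frac{b_0\eta}{n}\Big)^2\Big(\frac2{b_0}+\frac1{1-b_0}\Big)\le\frac{2\eta^2}{n^2(1/b_0-1)}.\tag{9}$$
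Choose $b_0=(\delta/(e\kappa))^{1/n}$, so that $n(1/b_0-1)=L(\delta)$, and choose $\eta=\min\{1,\sqrt{L(\delta)/(4m)}\}$. Then (9) is at most $\frac1{2N}$.

Since $W(\frac12)\asymp\kappa$ by Lemma 1, we have $\delta\lesssim\varepsilon(Q_{b_0})\le\delta/e$. By (8), $\varepsilon(Q_b)\le e^{-c_0\eta}\varepsilon(Q_{b_0})$. Thus, in both models,
$$R\gtrsim\delta\eta\asymp\delta\min\big\{1,(L(\delta)/m)^{1/2}\big\}.$$
If $\delta>1$, then $\delta^{-1/3}\le L(\delta)$, and this proves both lower bounds. We now assume $\delta\le1$.

**A small atom of uncertain mass (score model).** Let $p=c\delta^{1/3}/n$, where $c\le1$ is an absolute constant small enough that $W(p)\le\delta/2$. Let $\eta=\min\{1,(4Np)^{-1/2}\}$. Then
$$\chi^2(P_{(1-\eta)p}\parallel P_p)=\frac{\eta^2p}{1-p}\le\frac1{2N}.$$
Lemma 1 gives $W(p)-W((1-\eta)p)\gtrsim\eta(np)^3$. Therefore
$$R_{\mathrm{score}}\gtrsim\delta\min\big\{1,(\delta^{-1/3}/m)^{1/2}\big\}.$$

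**Unseen atoms (probability model).** If $\delta m^2>1$, then $(\delta^{-1/3}/m)^{3/2}\le m^{-1/2}$, and the first example suffices. Otherwise put
$$\tau=\min\{\delta^{1/3},1/m\},\qquad K=\lfloor\delta/\tau^3\rfloor\ge1,\qquad p=c\tau/n,$$
where $c\le\frac12$ is a small absolute constant. Then $K\tau\le\max\{\delta^{1/3},\delta m^2\}\le1$, so $Kp\le1/n$. Also $Np\le\frac12$.

Give mass $p$ to each interval $(j,j+1)$ for $1\le j\le K$, and spread the remaining mass uniformly on $(0,1)$. For each $j$, an independent fair bit $\xi_j$ decides whether its mass is an atom at $j+\frac12$ (when $\xi_j=1$) or is uniform on the interval.

By (1), $\varepsilon=\sum_j\xi_jw_j$, where the numbers $w_j$ do not depend on the bits. All these intervals lie in the top $1/n$ of the distribution, so $w_j\asymp(c\tau)^3$ by (3) and Lemma 1. We fix $c$ so that $\varepsilon\le\delta/2$ for every choice of the bits.

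Let $S$ be the number of these $K$ intervals that contain no sample. Then $\mathbb ES\ge K/2$, so $\mathbb E\sqrt S\ge\mathbb ES/\sqrt K\ge\sqrt K/2$. Given the observations and the bits of the sampled intervals, the other $S$ bits remain independent and fair. Their contribution to $\varepsilon$ is symmetric about its mean. By Khintchine's inequality, every estimate therefore has conditional expected error $\gtrsim\tau^3\sqrt S$. Hence
$$R_{\mathrm{prob}}\gtrsim\tau^3\sqrt K\asymp\sqrt{\delta\tau^3}=\delta\min\big\{1,(\delta^{-1/3}/m)^{3/2}\big\}.\qquad\square$$

*Proof of the lower bound in Theorem 3.* Since $3\delta<\kappa$, we may choose $p$ with $W(p)=3\delta$. Lemma 1 gives $np\lesssim\delta^{1/3}$. Compare $P_p$ with the distribution obtained by spreading its atom uniformly over $(1,2)$, whose error is zero. In either model, the observations can be coupled to agree with probability at least $1-Np$. Hence $N\ge\frac1{3p}\gtrsim n\delta^{-1/3}$.

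This suffices for bounded $n$. For large $n$, use the family $Q_b$ with $b_0^nW(\frac12)=3\delta$ and $b=b_0(1-2/n)$. Then $\varepsilon(Q_{b_0})=3\delta$, while (8) gives
$$\varepsilon(Q_b)\le3\delta(1-2/n)^{n-O(1)}\le\delta/2.$$
Moreover,
$$n(1/b_0-1)\ge\log\frac{W(1/2)}{3\delta}\gtrsim\log\log n.$$
By (9), distinguishing the two distributions requires $N\gtrsim n\log\log n$. □

**Finite support.** Divide the continuous part of each example into blocks. For $Q_b$ the two uniform pieces together form one block, and in the other examples each uniform piece is a block. Replace each block by the empirical distribution of $T$ independent draws from it, keeping its total mass.

After averaging over these draws, the samples can be coupled to the original samples except with probability $N^2/T$. In the examples used for the probability model, the mass of a block does not depend on the hypothesis, so the new probabilities reveal nothing further. As $T\to\infty$, the error converges in probability to its original value, by (1), (7) and the continuity of $w$. All the constraints on $\varepsilon$ hold strictly in our examples, and estimates may be assumed to lie in $[0,\kappa]$. The lower bounds therefore hold for finitely supported $P$.

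## B Proof of the upper bounds

We construct an estimator that does not need to know $\delta$.

**Proposition 2.** *Let $n\ge3$ and $N\ge3n$. In the score model there is an estimator $\hat\varepsilon$ such that, for every $P$ with $\varepsilon>0$,*
$$\mathbb E|\hat\varepsilon-\varepsilon|\lesssim\varepsilon\left[\Big(\frac{\varepsilon^{-1/3}}m\Big)^{1/2}+\Big(\frac{\varepsilon^{-1/3}}m\Big)^{3/2}+\Big(\frac{L(\varepsilon)}m\Big)^{1/2}\right].\tag{10}$$
*In the probability model there is one for which the first term can be omitted. Both estimators vanish almost surely when $\varepsilon=0$.*

*Proof.* Put $f(\theta)=W(\theta)/\theta^3$ and $\theta_x=p_x/b_x$. By (3),
$$w_x=p_x^3\cdot b_x^{n-3}\cdot f(\theta_x).$$
We estimate the three factors from three disjoint groups of $\ell=\lfloor N/3\rfloor\ge n$ samples.

1. In the score model, let $U_x$ be the fraction of triples in the first group whose members all equal $x$. This is the usual unbiased estimator of $p_x^3$; see Acharya et al. [2017]. In the probability model, follow Horvitz and Thompson [1952]: let $U_x=p_x^3/(1-(1-p_x)^\ell)$ if $x$ is an atom that appears in the first group, and $U_x=0$ otherwise.
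2. Let $V_x$ be the fraction of $(n-3)$-element subsets of the second group whose members are all at most $x$.
3. Let $\hat\theta_x=(A_x+1)/(B_x+1)$, where $A_x$ samples in the third group equal $x$ and $B_x$ are at most $x$.

Then $\mathbb EU_x=p_x^3$ and $\mathbb EV_x=b_x^{n-3}$. Define the estimator and an idealized version of it by
$$\hat\varepsilon=\sum_xU_xV_xf(\hat\theta_x),\qquad\tilde\varepsilon=\sum_xU_x\frac{w_x}{p_x^3}.$$
Almost surely only atoms contribute. If $\varepsilon=0$ there are no atoms and $\hat\varepsilon=0$, so assume $\varepsilon>0$.

**The first factor.** We have $\mathbb E\tilde\varepsilon=\varepsilon$. In the score model, $\tilde\varepsilon$ is a U-statistic of degree three. The conditional expectation of its kernel given $j$ of the arguments has second moment $\sum_xw_x^2/p_x^j$. The variance formula of Hoeffding [1948], followed by (7), gives
$$\operatorname{Var}\tilde\varepsilon\lesssim\sum_{j=1}^3\sum_x\frac{w_x^2}{(\ell p_x)^j}\lesssim\sum_{j=1}^3\frac{\sum_xw_x^{2-j/3}}{m^j}\le\varepsilon^2\sum_{j=1}^3\Big(\frac{\varepsilon^{-1/3}}m\Big)^j.\tag{11}$$
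The $j=2$ term is at most the sum of the other two.

In the probability model, the events that two different atoms appear are negatively correlated. Hence
$$\operatorname{Var}\tilde\varepsilon\le\sum_x\frac{w_x^2}{e^{\ell p_x}-1}\le6\sum_x\frac{w_x^2}{(\ell p_x)^3},$$
and only the $j=3$ term of (11) is needed.

In both models, it remains to prove that $\mathbb E|\hat\varepsilon-\tilde\varepsilon|\lesssim\varepsilon\sqrt{L(\varepsilon)/m}$. Fix an atom, drop its subscript, and put $\sigma=n(1/b-1)$.

**The second factor.** Let $k=n-3$, and let $J$ be the size of the intersection of two independent uniform $k$-element subsets of $\{1,\dots,\ell\}$. Since $\mathbb E\binom Jj\le\binom kj(k/\ell)^j$,
$$\frac{\mathbb EV^2}{b^{2k}}=\mathbb E\,b^{-J}\le\Big(1+\frac k\ell\Big(\frac1b-1\Big)\Big)^k\le e^{n\sigma/\ell}.$$
Also $\mathbb E|V/b^k-1|\le2$, because $V$ is nonnegative and unbiased. Together these give
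$$\mathbb E\left|\frac V{b^k}-1\right|\le\min\Big\{2,\sqrt{e^{n\sigma/\ell}-1}\Big\}\lesssim\sqrt{\frac\sigma m}.\tag{12}$$

**The third factor.** Lemma 1 gives
$$f(\theta)\asymp\frac{n^3\log(2+n\theta)}{(1+n\theta)^3},\qquad|(\log f)'(\theta)|\lesssim\frac n{1+n\theta}.$$
Put $\lambda=(1+n\hat\theta)/(1+n\theta)$. Using the derivative bound when $\frac12\le\lambda\le2$, and the size estimate otherwise, we obtain
$$\left|\frac{f(\hat\theta)}{f(\theta)}-1\right|\lesssim\min\{1,|\lambda-1|\}\,(1+\lambda^{-3}).\tag{13}$$

For $Z\sim\mathrm{Bin}(h,\pi)$, shifting the index in the binomial sum gives $\mathbb E\frac1{(Z+1)\cdots(Z+j)}\le((h+1)\pi)^{-j}$, and so
$$\mathbb E(Z+1)^{-j}\le j!\,\big((h+1)\pi\big)^{-j}.\tag{14}$$
Given $B$, the count $A$ has distribution $\mathrm{Bin}(B,\theta)$. Since $\lambda^{-1}\le\max\{1,\theta/\hat\theta\}$, (14) implies $\mathbb E\lambda^{-6}\lesssim1$. Furthermore,
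$$\mathbb E\big[(\hat\theta-\theta)^2\mid B\big]=\frac{B\theta(1-\theta)+(1-\theta)^2}{(B+1)^2}\le\frac\theta{B+1}+\frac1{(B+1)^2}.$$
Applying (14) to $B\sim\mathrm{Bin}(\ell,b)$ now gives
$$\mathbb E(\lambda-1)^2\le\mathbb E\left[\frac n{B+1}+\frac{n^2}{(B+1)^2}\right]\lesssim\frac1{mb}+\frac1{(mb)^2}.$$
Hence $\mathbb E\min\{1,|\lambda-1|\}^2\lesssim1/(mb)$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\left|\frac{f(\hat\theta)}{f(\theta)}-1\right|\lesssim\frac1{\sqrt{mb}}\le\sqrt{\frac{1+\sigma}m}.\tag{15}$$

**Summing over atoms.** By the independence of the three groups, (12), (15) and Cauchy–Schwarz,
$$\mathbb E|\hat\varepsilon-\tilde\varepsilon|\lesssim\sum_xw_x\sqrt{\frac{1+\sigma_x}m}\le\sqrt{\frac\varepsilon m\sum_xw_x(1+\sigma_x)}.$$
The tail bound in (3) gives
$$\sum_x\frac{w_x}{b_x}\le\int_0^\infty\min\{\varepsilon,\kappa y^{-n}\}\,\mathrm dy=\frac n{n-1}\,\varepsilon\Big(\frac\kappa\varepsilon\Big)^{1/n}.$$
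Therefore
$$\sum_xw_x(1+\sigma_x)=n\sum_x\frac{w_x}{b_x}-(n-1)\varepsilon\le\varepsilon\left(\frac n{n-1}L(\varepsilon)+\frac{2n-1}{n-1}\right)\lesssim\varepsilon L(\varepsilon),$$
as required. □

The bracket in (10) is decreasing in $\varepsilon$. Each of its terms becomes increasing when multiplied by $\varepsilon$. For the last term, this follows from
$$\frac{\mathrm d}{\mathrm d\varepsilon}\big(\varepsilon^2L(\varepsilon)\big)=\varepsilon\left(2L(\varepsilon)-1-\frac{L(\varepsilon)}n\right)>0.$$

*Proof of the upper bounds in Theorem 2.* The estimate $\hat D=\kappa$ has error at most $\delta$, which suffices if $m<\max\{3,\delta^{-1/3},L(\delta)\}$. Otherwise use $\hat D=\kappa-\hat\varepsilon$. By monotonicity we may replace $\varepsilon$ by $\delta$ on the right of (10). In the score model, the second term is then at most the first. □

*Proof of the upper bound in Theorem 3.* We have $1\le(e\kappa)^{1/n}\lesssim1$, and $n(\delta^{-1/n}-1)$ is decreasing in $n$. Hence
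$$L(\delta)=n\big((e\kappa)^{1/n}-1\big)+(e\kappa)^{1/n}\,n\big(\delta^{-1/n}-1\big)\lesssim\log\log n+\delta^{-1/3}.$$
Take $m\ge C(\delta^{-1/3}+\log\log n)$ for a large absolute constant $C$. Proposition 2 and the two monotonicity properties give
$$\mathbb E|\hat\varepsilon-\varepsilon|\le\tfrac1{12}\max\{\varepsilon,\delta\}$$
for every $P$. Declare that $\varepsilon\le\delta$ exactly when $\hat\varepsilon\le\frac32\delta$. Under either hypothesis, a mistake requires $|\hat\varepsilon-\varepsilon|\ge\frac14\max\{\varepsilon,\delta\}$. By Markov's inequality, this has probability at most $\frac13$. □
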